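# Compiling to networks with one spare neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very narrow neural networks are universal approximators. But the proofs of this fact use exponential depth, even when the function being approximated is itself a small network. Vardi, Yehudai and Shamir showed that, on $d$ inputs, ReLU networks of width $\max\{d+2,10\}$ approximate every ReLU network at polynomial cost. They conjectured that no width below $d+2$ can do so. We disprove this conjecture for every $d\ge2$: width $d+1$ approximates a network of width $n$ and depth $L$ using $\tilde O(nL^2)$ layers. We also prove that this width is optimal. Width $d$ is still universal, but it can require exponential depth for constant error. When $d=1$, the conjectured barrier is real. So the least efficient width is $\max\{d+1,3\}$, one more than the least universal width in every dimension. The same construction gives uniform approximation at width $d+2$, and it needs one neuron fewer for leaky ReLU and common smooth activations.

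## 1 Introduction

This paper determines how narrow a ReLU network can be before narrowness becomes expensive. An example shows what is at stake.

Consider the following *ripple* on the cube $[0,1]^d$, where $d\ge2$:
$$x\;\mapsto\;2\operatorname{dist}\!\big(4^m\|x\|^2/d,\ \mathbb Z\big).$$
A ReLU network of width $2d+1$ and depth $O(m)$ approximates it well. Suppose we want a narrower one.

One option is a universal approximation theorem. Width $d$ is enough to approximate any continuous function on most of the cube [11]. But this route treats the ripple as a table of values, and the depth grows with the size of the table.

Another option is to compile the network we already have. Vardi, Yehudai and Shamir [19] do this at width $\max\{d+2,10\}$, with a cost that depends only logarithmically on the accuracy and the size of the weights. They conjecture that going below $d+2$ must multiply the number of parameters by a polynomial in the target's width and Lipschitz constant [19, Section 4]. For the ripple, that factor is exponential in $m$.

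The conjecture has a natural justification. Carrying the inputs occupies $d$ neurons. Reading a digit of an input takes another neuron, and remembering the digits read so far appears to take one more. We show that this last neuron is unnecessary.

> *A neuron that carries one input can store the digits of another, provided that digits are moved and never left behind as copies.*

Our contributions are:

▷ We prove that width $d+1$ is efficient for every $d\ge2$, within the depth and parameter bounds that [19] obtain at width $d+2$. This disproves the conjecture (Section 4.2).

▷ We obtain uniform approximation at width $d+2$ (Section 4.3). For several other activations, we reduce both widths by one (Section 4.4).

▷ We prove that width $d$ requires exponential depth on the ripple, whatever its weights. We also prove an exponential lower bound for width $2$ when $d=1$ (Section 5).

The resulting efficient widths are below. A star marks a width that cannot be lowered.

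| Activation | In probability | Uniformly ($d\ge 2$) |
|---|---|---|
| ReLU | $\max\{d+1,3\}$ ★ | $d+2$ |
| leaky ReLU | $d$, for $d\ge2$ ★ | $d+1$ ★ |
| softplus, ELU | $d$, for $d\ge3$ ★ | $d+1$ ★ |
| GELU, SiLU | $d$, for $d\ge3$ ★ | $d+1$ |
| tanh, sigmoid | $d$, for $d\ge3$ ★ | not treated |

## 2 Narrow networks

A network alternates affine maps with a coordinatewise activation, and has no skip connections. Its *depth* is the number of hidden layers. Its *width* is the size of the largest hidden layer. Its *parameters* are all entries of its matrices and bias vectors, including zeros. Unless we say otherwise, the activation is $\mathrm{relu}(t)=\max\{t,0\}$.

The *target* is a ReLU network $N:[0,1]^d\to\mathbb R$. It has depth $L\ge1$ and width at most $n$, where $n\ge d$. Its weights and biases are real numbers in $[-B,B]$, where $B\ge1$. Other boxes reduce to the unit cube by changing $B$. For $\varepsilon,\delta\in(0,1)$, set
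$$\Gamma=4nB,\qquad c=\big\lceil\log_2(\Gamma^{L+1}/\varepsilon)\big\rceil,\qquad Q=2^c .$$
The number $c$ will be our working precision in bits.

A network $N'$ can approximate $N$ in two senses.

▷ *In probability:* for a given Borel probability measure $\mu$ on the cube, $\mu\{x:|N'(x)-N(x)|>\varepsilon\}\le\delta$. This is the sense used in the conjecture.

▷ *Uniformly:* $|N'(x)-N(x)|\le\varepsilon$ on the whole cube.

A width is *efficient* if every target has an approximation of that width whose depth is polynomial in $n$, $L$ and $\log(B/(\varepsilon\delta))$.

The best previous bound is Theorem 4.1 of [19]. For measures of bounded density, it gives approximation in probability at width $\max\{d+2,10\}$. It uses depth $O(n^2L^2\log(nB/\varepsilon))$ and $O(dn^2L^2\log^2(nB/\varepsilon))$ parameters.

## 3 In-place programs

We can view a narrow network as a program with a few real registers. When every register holds an input, there is no scratch space. Still, a full register has room in it. If we know that $r_2<4$, we can add $4b$ to it for a bit $b$. Later we can recover both $b$ and the old value.

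The following run uses this room to round $r_1$ down, and leaves $r_2$ as it was.

| Step | $r_1$ | $r_2$ |
|---|---|---|
| start | $3.6$ | $1.3$ |
| move the leading binary digit of $r_1$ onto $r_2$ | $1.6$ | $5.3$ |
| move the next digit | $0.6$ | $13.3$ |
| erase $r_1$ | $0$ | $13.3$ |
| move one digit back | $1$ | $5.3$ |
| move the other digit back | $3$ | $1.3$ |

With $p$ digits, this takes $2p$ moves. Building the rounding function one stair at a time would take about $2^p$ steps.

## 4 The compiler

We first translate the target into an in-place program. We then translate the program into a narrow network.

### 4.1 Defining

A *program* on registers $r=(r_1,\dots,r_k)$ is a sequence of instructions of three kinds.

| Instruction | Effect |
|---|---|
| mix | $r\leftarrow Ar+b$, where $A$ may be singular |
| shear | $r_i\leftarrow r_i+a\,\mathrm{relu}(r_j-b)$, where $i\ne j$ |
| rectify | $r_i\leftarrow\mathrm{relu}(r_i)$ |

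The input occupies the first $d$ registers, and any others start at zero. The output is the final value of $r_1$. The *length* is the number of instructions.

We use two abbreviations. Let $g:\mathbb R\to\mathbb R$ be continuous and piecewise affine with $O(1)$ breakpoints. It is an affine function plus a combination of $O(1)$ shifted ReLUs. So $r_i\leftarrow r_i+g(r_j)$ takes $O(1)$ mixes and shears when $i\neq j$. If $r_2$ is expendable, the *update* $r_1\leftarrow g(r_1)$ also takes $O(1)$ of them: erase $r_2$, add $g(r_1)$ to it, and swap.

**Lemma 1 (Programs compile to ReLU networks).** *On a compact set of inputs, a program of length $T$ on $k$ registers is computed exactly by a ReLU network of width $k+1$ and depth at most $T$.*

Our task is therefore to approximate the target using only $d$ registers.

### 4.2 Compiling

#### 4.2.1 An approach that is too wide

The usual way to read an input keeps its unread part in one register and collects its digits in a second. Meanwhile, the other $d-1$ inputs must be preserved. That makes $d+1$ registers, and Lemma 1 gives width $d+2$.

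#### 4.2.2 An approach that fits

Fix $\gamma\in(0,1/2]$. Call a real number *readable* if its fractional part is at most $1-\gamma$. Let
$$\theta(t)=\big(\mathrm{relu}(t+\gamma)-\mathrm{relu}(t)\big)/\gamma .$$
If $r$ is readable and $z$ is an integer, then $\theta(r-z)$ is $1$ when $r\ge z$ and $0$ otherwise.

The following two steps form the operation $\mathsf{move}(i,q;\,j,p)$:
$$r_j\leftarrow r_j+2^p\,\theta(r_i-2^q),\qquad\quad r_i\leftarrow r_i-2^q\,\theta(r_j-2^p).$$
The first step writes the leading digit of $r_i$ above everything in $r_j$. The second reads it from its new place and deletes it from its old place. Neither step needs a third register.

**Lemma 2 (Registers can be packed in place).** *Let $k\ge2$. There is a program on $k$ registers, of length $O(kp)$, with the following behavior. If all registers start readable and in $[0,2^p)$, then $r_1$ ends as an integer. Its $kp$ binary digits are those of the initial $\lfloor r_1\rfloor,\dots,\lfloor r_k\rfloor$, in a fixed order.*

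After packing, the data are discrete and two registers are enough.

**Lemma 3 (Two registers evaluate the target).** *Suppose $r_1$ is an integer with $P$ binary digits. Suppose these include, at fixed positions, the digits of integers $a_1,\dots,a_d\in[0,Q]$. A two-register program of length $O(P+nLc)$ computes a number $\hat N(a)\in(-Q,Q)$ such that, for every $x\in[0,1]^d$,*
$$\|a/Q-x\|_\infty\le 1/Q\quad\Longrightarrow\quad|\hat N(a)-N(x)|\le\varepsilon .$$

Neither program uses rectify.

#### 4.2.3 Proving the compiler is correct

**Theorem 1 (One spare neuron suffices).** *Let $d\ge2$. For every target and every $\mu,\varepsilon,\delta$, there is an approximation in probability of width $d+1$ and depth $O(nLc)$. It has $O((d^3+nL)c)$ parameters.*

*Outline of Proof.* We scale the inputs by $Q$ and add a common shift. For some shift, all of them are readable with probability at least $1-\delta$. We pack their digits by Lemma 2 and evaluate by Lemma 3.

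The evaluator gives each neuron of the target a block of digits inside one integer. It consumes each digit once, and adds that digit's contribution to all later neurons at the same time. A detailed proof is in Appendix B.1.

Since $c=O(L\log(4nB)+\log(1/\varepsilon))$ and $d\le n$, both bounds are within those of [19]. Dropping from $d+2$ to $d+1$ therefore adds no cost, and the conjecture is false for every $d\ge2$. For $d=1$, adding a dummy input gives width $3$.

### 4.3 Linking

The program of Theorem 1 can fail on unreadable inputs. To cover the whole cube, we run it with several shifts and link the results. But each run destroys its input, and we have no room for a backup.

We avoid this loss by shrinking a register wherever we would have erased it. The output barely changes, and the program becomes invertible.

**Lemma 4 (Programs can return their inputs).** *Suppose a program on $d$ registers has length $T$, uses no rectify, and computes $f$. For every $\eta\in(0,1)$, there is a function $\tilde f$ within $\eta$ of $f$ on the cube such that both maps*
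$$(x,y)\mapsto(x,\ y\pm\tilde f(x))$$
*are computed exactly by programs of length $2T+1$ on $d+1$ registers.*

**Theorem 2 (Two spare neurons give uniform approximation).** *Let $d\ge2$. Every target has a uniform approximation of width $d+2$ and depth $O(dnLc)$.*

*Outline of Proof.* We use $d+1$ shifts. For each shift, we subtract a large penalty wherever some input is unreadable. The resulting functions $h_0,\dots,h_d$ never exceed $N+\varepsilon$, and at every point one of them is at least $N-\varepsilon$. One extra register $y$ accumulates their maximum, using Lemma 4 and the identity $\max\{y,h\}=\mathrm{relu}(y-h)+h$. A detailed proof is in Appendix B.2.

### 4.4 Changing the activation

Lemma 1 spends a neuron because a ReLU destroys its argument. Other activations can perform a shear in place.

A *leaky ReLU* is $\max\{t,\alpha t\}$ for a fixed $\alpha\in(0,1)$. Call a continuous activation $\sigma$ *curved* if it is $C^2$ and not affine on some open interval. Call it *rectifying* if $\sigma(\lambda t)/\lambda\to\mathrm{relu}(t)$ locally uniformly as $\lambda\to\infty$. Tanh and sigmoid are curved. Softplus, ELU, GELU and SiLU are both curved and rectifying.

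**Theorem 3 (Other activations save a neuron).** *Fix the activation of the approximating network.*

*(a) For a leaky ReLU and $d\ge2$, width $d$ is efficient in probability, and width $d+1$ is efficient uniformly.*

*(b) For a curved activation and $d\ge3$, width $d$ is efficient in probability.*

*(c) For a curved and rectifying activation and $d\ge2$, width $d+1$ is efficient uniformly.*

*Outline of Proof.* We keep the programs and replace Lemma 1. A leaky ReLU can be undone by a second layer. A curved activation can add the square of one register to another while disturbing the first arbitrarily little. With three registers, logarithmically many such steps approximate a shear. A detailed proof is in Appendix B.3.

No activation is universal in probability below width $d$ (Appendix B.4). Johnson [9] proved that width $d$ is not uniformly universal for continuous injective activations. These two facts give the stars outside the ReLU row of our table.

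## 5 Removing the spare neuron

ReLU networks of width $\max\{d,2\}$ are dense in $L^p([0,1]^d)$ for $1\le p<\infty$, and narrower ones are not [11]. We now show that this width is inefficient. Our lower bounds place no restriction on weights.

### 5.1 Two or more inputs

Appendix A.3 defines a network $N_m:[0,1]^d\to[0,1]$ that approximates the ripple. It has width $2d+1$, depth $3m+4$, weights in $[-4,4]$, and Lipschitz constant at most $4^{m+1}$. We measure Lipschitz constants on the cube, in the maximum norm.

**Theorem 4 (Width $d$ can require exponential depth).** *Let $d\ge2$. Suppose a ReLU network of width at most $d$ and depth $D$ is within $1/10$ of $N_m$ on a subset of the cube of volume at least $1/2$. Then*
$$dD+1\ \ge\ \frac{2^m}{12d}.$$

*Outline of Proof.* Group the inputs by their first inactive neuron. This splits the cube into at most $dD+1$ convex pieces, and on each piece the network is constant along some direction. The ripple oscillates along every direction, so on average the pieces must be very thin. A detailed proof is in Appendix B.4.

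At width $d+1$, Theorem 1 reaches the same accuracy with depth $O(dm^2\log d)$. A single neuron per layer thus separates two universal classes exponentially.

The lower bound grows as the square root of the Lipschitz constant. There is also an upper bound that is linear in it.

**Theorem 5 (Width $d$ pays only for the Lipschitz constant).** *Let $d\ge3$. A target with Lipschitz constant $\Lambda$ has an approximation in probability of width $d$ and depth $O(\Lambda/\varepsilon+nLc)$.*

*Outline of Proof.* We round the first input one stair at a time and store the result on top of the second input. This frees a neuron, and we continue as in Theorem 1. A detailed proof is in Appendix B.5.

So the polynomial dependence on $\Lambda$ that was conjectured for width $d+1$ occurs at width $d$.

### 5.2 One input

When $d=1$, there is no second input on which to store digits.

**Theorem 6 (Width two cannot square efficiently).** *Suppose a ReLU network of width at most $2$ and depth $D$ is within $\varepsilon$ of $x^2$ on a subset of $[0,1]$ of length at least $1/2$. Then $D=\Omega(\varepsilon^{-1/4})$ as $\varepsilon\to0$.*

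*Outline of Proof.* Such a network can have exponentially many breakpoints, but it takes at most $2D^2$ distinct values at them. Following a parabola requires breakpoints at many different heights. A detailed proof is in Appendix B.6.

A network of width $3$ and depth $O(\log(1/\varepsilon))$ is within $\varepsilon$ of $x^2$ (Appendix A.3), so width $2$ is inefficient. Scaling that target by $1/\varepsilon$ turns the bound into the conjectured polynomial dependence on the Lipschitz constant.

Theorems 1, 4 and 6 together give the threshold.

**Corollary (Efficiency costs exactly one neuron).** *For every $d\ge1$, the least width at which ReLU networks are efficient in probability is $\max\{d+1,3\}$.*

## 6 Related Work

### 6.1 Width efficiency

Lu et al. [13] proved a polynomial lower bound on the cost of narrowing a network, and asked whether the cost can be exponential. Vardi, Yehudai and Shamir [19] showed that it is polynomial at width $\max\{d+2,10\}$. Their paper is the closest to ours. We keep its overall plan of rounding the inputs, packing them into one number, and simulating the target by bit extraction. Bit extraction goes back to Bartlett, Maiorov and Meir [1].

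Our encoder and evaluator differ from theirs, and we add uniform guarantees and a matching bound on width. The hard target combines Telgarsky's sawtooth [17] with Yarotsky's squaring network [20].

### 6.2 Minimum width

Hanin and Sellke [8] showed that $d+1$ is the minimum ReLU width for uniform approximation of scalar functions. Park et al. [16] determined the minimum width for $L^p$ approximation on all of $\mathbb R^d$. On compact domains, Cai [6] determined it for leaky ReLU, and Kim, Min and Park [11] for ReLU. Kidger and Lyons [10] treated general activations at a somewhat larger width.

We use three devices from this literature. One is the convex region where all neurons are active [8]. Another is cutting slices off the domain [11]. The third is obtaining identities and squares from a Taylor expansion [10]. These works approximate arbitrary functions, and do not give depth polynomial in the size of a target network.

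### 6.3 Computing in place

Moving digits between two coordinates is the baker's map, which Moore [15] used to simulate Turing machines. Bournez, Cohen and Wurm [4] study Turing completeness of iterated narrow networks. Koehler, Mehta and Risteski [12] store a rounded value and a small real value in one coordinate of a coupling flow.

Lemma 4 follows Bennett's pattern of computing, copying and uncomputing [3]. Working in memory that is already full is the theme of catalytic computation [5]. Theorem 3 uses the product identity of Ben-Or and Cleve [2] and Valiant's amplifying polynomial [18]. Using shifted grids to remove an exceptional set is also a known technique; see [14].

## 7 Discussion

For ReLU networks and approximation in probability, universality begins at width $\max\{d,2\}$ and efficiency begins one neuron later. The gap depends on the activation. For leaky ReLU with $d\ge2$, it disappears in both senses of approximation.

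One case for ReLU remains open. For uniform approximation with $d\ge2$, Theorems 2 and 4 show that the least efficient width is $d+1$ or $d+2$. We do not determine which. At width $d$, our lower and upper bounds also leave a gap between $\sqrt\Lambda$ and $\Lambda$.

Our constructions use exact real arithmetic and exponentially large constants, as the main constructions of [19] do. They describe what narrow networks can express. They make no claim about training or about robustness to numerical noise.

## A Definitions

### A.1 Magnitude of a program

Unmarked norms are Euclidean. A program on $k$ registers has *magnitude at most* $S$, where $S\ge\max\{2,k\}$, if $S$ bounds all its constants. This means $\|A\|,\|b\|\le S$ in every mix, and $|a|,|b|\le S$ in every shear.

### A.2 The fixed-point target

Multiply each weight and bias of $N$ by $Q$ and round toward zero. For neuron $j$, call the resulting integer weights $W_{ji}$ and the integer bias $V_j$. Starting from the input integers $a_1,\dots,a_d$, define layer by layer
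$$Z_j=QV_j+\sum_iW_{ji}a_i,\qquad a_j=\lfloor\mathrm{relu}(Z_j)/Q\rfloor .$$
Here $i$ ranges over the previous layer. The output is $\hat N(a)=Z_{\mathrm{out}}/Q^2$.

### A.3 The ripple network

On $[0,1]$, let $\Delta(t)=2\,\mathrm{relu}(t)-4\,\mathrm{relu}(t-\tfrac12)$. Its $j$-th iterate is $\Delta^j(t)=2\operatorname{dist}(2^{j-1}t,\mathbb Z)$. The function
$$\mathrm{sq}_p(t)=t-\sum_{j=1}^p4^{-j}\Delta^j(t)$$
is the piecewise affine interpolant of $t^2$ at the multiples of $2^{-p}$ [20]. So it takes values in $[0,1]$, is $2$-Lipschitz, and is within $4^{-p-1}$ of $t^2$. Define
$$N_m(x)=\Delta^{2m+1}\Big(\frac1d\sum_{i=1}^d\mathrm{sq}_{m+3}(x_i)\Big).$$

The first $m+3$ layers use two neurons per input for the iterates of $\Delta$, and one neuron for the running average. The last $2m+1$ layers use two neurons. The error bound for $\mathrm{sq}_{m+3}$ gives
$$\big|N_m(x)-2\operatorname{dist}(4^m\|x\|^2/d,\mathbb Z)\big|\le 1/128 .$$

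## B Proofs

### B.1 Theorem 1 (One spare neuron suffices)

*Proof.* For $s\in[0,1)$, define a program $\Pi_s$ on $d$ registers. It sets $r_i\leftarrow Qx_i+s$, which lies in $[0,2^{c+1})$. It then applies Lemma 2 with $p=c+1$, followed by Lemma 3. Its length is $O(dc+nLc)=O(nLc)$.

The integers $a_i=\lfloor Qx_i+s\rfloor$ lie in $[0,Q]$ and satisfy $|a_i/Q-x_i|\le1/Q$. Hence
$$\text{all } Qx_i+s \text{ are readable}\quad\Longrightarrow\quad|\Pi_s(x)-N(x)|\le\varepsilon\ \text{ and }\ |\Pi_s(x)|<Q.\tag{1}$$

Take $\gamma=\delta/d$. For fixed $x$ and uniformly random $s$, each $Qx_i+s$ is unreadable with probability $\gamma$. By a union bound and Fubini's theorem, some $s$ makes the premise of (1) hold with $\mu$-probability at least $1-\delta$.

Apply Lemma 1 to the two stages separately. Packing takes $O(dc)$ layers of width $d+1$. Evaluation takes $O(nLc)$ layers of width $3$. This gives the stated depth and parameter count. ∎

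### B.2 Theorem 2 (Two spare neurons give uniform approximation)

*Proof.* It suffices to reach error $2\varepsilon$. Take $\gamma=1/(4(d+1))$ and $s_j=j/(d+1)$ for $j=0,\dots,d$. Let $v_j$ be the output of $\Pi_{s_j}$, clipped to $[-Q,Q]$. Define
$$h_j(x)=v_j(x)-2Q\sum_{i=1}^d\mathrm{relu}\Big(2-\frac{\operatorname{dist}(Qx_i+s_j,\mathbb Z)}{\gamma}\Big).$$

▷ **Every $h_j$ is at most $N+\varepsilon$.** If all $Qx_i+s_j$ are readable, this follows from (1). Otherwise one of the distances is below $\gamma$, and $h_j(x)\le Q-2Q=-Q$. Also $|N|\le\Gamma^{L+1}<Q$, as shown in B.9.

▷ **At every point, some $h_j$ is at least $N-\varepsilon$.** Distinct shifts are at least $4\gamma$ apart modulo $1$. So for each $i$, at most one shift gives a distance below $2\gamma$. There are $d$ inputs and $d+1$ shifts, so for some $j$ all distances are at least $2\gamma$. For this $j$, the penalty vanishes and (1) applies.

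Therefore $\max_jh_j$ is within $\varepsilon$ of $N$.

Each of the $d+1$ summands of $h_j$ has a program on $d$ registers with no rectify. For $v_j$, append one update to $\Pi_{s_j}$. For a penalty term, start from $t=Qx_i+s_j$ and apply the updates $t\leftarrow|t-2^q|$ for $q=c,\dots,0$. These preserve the distance to $\mathbb Z$ and leave $t\in[0,1]$. One further update gives the penalty term. The total length for $h_j$ is $O(nLc+dc)=O(nLc)$.

Apply Lemma 4 to each summand, with $\eta=\varepsilon/(d+1)$. We obtain a function $\tilde h_j$ within $\varepsilon$ of $h_j$. We can add it to, or subtract it from, an extra register $y$ without changing $x$.

Start with $y=\tilde h_0(x)$. For $j=1,\dots,d$, subtract $\tilde h_j(x)$, rectify $y$, and add $\tilde h_j(x)$. At the end, $y=\max_j\tilde h_j(x)$, which is within $2\varepsilon$ of $N(x)$. Swap $y$ into the output register. The program has $d+1$ registers and length $O(dnLc)$, so Lemma 1 finishes the proof. ∎

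### B.3 Theorem 3 (Other activations save a neuron)

*Proof.* For approximation in probability, use the program of B.1. It has $k=d$ registers and no rectify. For uniform approximation, use the program of B.2, which has $k=d+1$ registers. Construct each for error $\varepsilon/2$.

The constants in B.8 and B.9 give $\Pi_s$ a magnitude whose logarithm is $O(nLc+\log(1/\gamma))$. The same bound holds for the summands in B.2. By the last statement of B.10, Lemma 4 keeps this logarithm polynomial. So for both programs, the length $T$ and the logarithm of the magnitude $S$ are polynomial in $n$, $L$ and $\log(B/(\varepsilon\delta))$.

Let $R=(3S)^{T+1}$ and $\xi=\varepsilon/(2R)$. Replace each instruction by its network from Lemma 6, and merge adjacent affine maps. By Lemma 5, the output changes by at most $\varepsilon/2$. The width is $k$, and the depth is $O(T\log(R/\xi))$, which is polynomial. ∎

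### B.4 Theorem 4 (Width $d$ can require exponential depth)

*Proof.* Let $G$ be the set of points in the cube where the network is within $1/10$ of $N_m$. Intersect the pieces of Lemma 7 with the cube. Let $C$ be one of them, with unit direction $v$.

A line in direction $v$ meets $C$ in an interval $I$, on which the network has a constant value $z$. Parametrize the line by arc length $t$, with $t=0$ at its point nearest the origin. Then
$$4^m\|x\|^2/d=\kappa t^2+u_0,\qquad \kappa=4^m/d,$$
for a constant $u_0$. By A.3, points of $G\cap I$ satisfy
$$|2\operatorname{dist}(\kappa t^2+u_0,\mathbb Z)-z|\le\tfrac1{10}+\tfrac1{128}<\tfrac18 .$$
This confines $\kappa t^2$ to a $1$-periodic set of density at most $1/4$. By Lemma 8, the length of $G\cap I$ is at most $|I|/4+3\sqrt d/2^m$.

The projection of the cube onto $v^\perp$ has volume $\|v\|_1\le\sqrt d$. Integrating over lines gives
$$\operatorname{vol}(G\cap C)\le\tfrac14\operatorname{vol}(C)+3d/2^m.\tag{2}$$
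Summing over the pieces gives $\tfrac12\le\tfrac14+3d(dD+1)/2^m$, which is the claim. ∎

With any activation, a network of width below $d$ is constant along a direction in the kernel of its first matrix. Then (2) holds with $C$ equal to the whole cube. So if $2^m>12d$, no such network is within $1/10$ of $N_m$ on half of the cube.

### B.5 Theorem 5 (Width $d$ pays only for the Lipschitz constant)

*Proof.* It suffices to reach error $2\varepsilon$. Let $M$ be the least power of two that is at least $\max\{1,\Lambda/\varepsilon\}$. Since $\Lambda\le\Gamma^{L+1}$, we have $M\le Q$.

Set $r_1=Mx_1+s$, and $r_i=Qx_i+s$ for $i\ge2$. As in B.1, take $\gamma=\delta/d$ and choose $s$ so that all registers are readable with probability at least $1-\delta$. Assume they are readable. Put $a=\lfloor r_1\rfloor\in\{0,\dots,M\}$, and $a_i=\lfloor r_i\rfloor$ for $i\ge2$.

Let $\mathsf{push}(\tau,\kappa)$ replace $r_1$ by $\max\{r_1,\tau\}$ and add $\kappa$ times the increase to $r_2$. One ReLU layer of width $d$ computes it. One neuron computes $\mathrm{relu}(r_1-\tau)$. The others carry $r_2-\kappa r_1,r_3,\dots,r_d$, as in B.7.

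Let $K=2Q^2/M$. For $z=1,\dots,M+1$, apply $\mathsf{push}(z-\gamma,0)$ and then $\mathsf{push}(z,-K/\gamma)$.

▷ **Case $z\le a$.** We have $r_1\ge z$, so nothing changes.

▷ **Case $z>a$.** We have $r_1\le z-\gamma$, by readability or by the previous round. So $r_1$ rises to $z-\gamma$ and then to $z$, and $r_2$ loses exactly $K$.

Now add $K(M+1)$ to $r_2$ and discard $r_1$. With the integer $a_1=aQ/M\in[0,Q]$, we have
$$r_2=(Qx_2+s)+2Qa_1<2^{2c+2}.$$
This number is readable, and it holds the digits of $a_1$ above those of $a_2$.

Apply Lemmas 2 and 3 to the remaining $d-1\ge2$ registers, with $p=2c+2$. By Lemma 1, this takes width $d$ and depth $O(nLc)$. The output is within $\varepsilon$ of $N(a/M,x_2,\dots,x_d)$, which is within $\Lambda/M\le\varepsilon$ of $N(x)$. The pushes used $2(M+1)$ layers. ∎

### B.6 Theorem 6 (Width two cannot square efficiently)

*Proof.* Let $F$ be the network, and call $x$ *good* if $|F(x)-x^2|\le\varepsilon$. Let $Y$ consist of $F(0)$, $F(1)$ and the values of $F$ at its breakpoints. By Lemma 9, $|Y|\le2D^2+2$. A *gap* is a closed interval between consecutive elements of $Y$.

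Cut $[0,1]$ at the breakpoints of $F$. Cut each nonconstant piece again wherever its value lies in $Y$. On each resulting interval, $F$ is either constant with value in $Y$, or an affine bijection onto a gap.

Put $\rho=96\sqrt\varepsilon$. Every good point falls into one of three cases.

▷ **Case $x<1/4$.** These points have total length at most $1/4$.

▷ **Case $x\ge1/4$, with $F(x)$ in $Y$ or in a gap shorter than $\rho$.** There are at most $2|Y|$ such values and gaps. Each confines $x^2$ to an interval of length $\rho+2\varepsilon$, and hence confines $x$ to an interval of length at most $2(\rho+2\varepsilon)$. The total length is at most $392|Y|\sqrt\varepsilon$.

▷ **Case $x\in I$, where $F$ maps the interval $I$ onto a gap of length at least $\rho$.** On $I$, the function $x^2-F(x)$ is a monic quadratic. So the good points of $I$ have length at most $2\sqrt{2\varepsilon}\le3\sqrt\varepsilon$. If $|I|\ge\rho/4$, this is at most $|I|/8$.

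If $|I|<\rho/4$, then $|F'|\ge\rho/|I|>4$. So $|2x-F'|\ge\rho/(2|I|)$ on $I$, and the good points have length at most $4\varepsilon|I|/\rho\le|I|/8$. Summing over $I$, this case contributes at most $1/8$.

Therefore $\tfrac12\le\tfrac38+392|Y|\sqrt\varepsilon$. This gives $2D^2+2\ge1/(3136\sqrt\varepsilon)$. ∎

### B.7 Lemma 1 (Programs compile to ReLU networks)

*Proof.* By compactness, some $K$ bounds the absolute values of all registers throughout the run. The neuron $\mathrm{relu}(r_i+K)$ then carries $r_i$ exactly, up to a known offset.

For a shear or rectify, use $k$ such neurons and one more for the ReLU in the instruction. The new registers are affine functions of this layer. Mixes merge into the adjacent affine maps. ∎

### B.8 Lemma 2 (Registers can be packed in place)

*Proof.* Suppose $r_i\in[0,2^{q+1})$ and $r_j\in[0,2^{q'})$ are readable. Let $b$ be digit $q$ of $r_i$, where digit $q$ has weight $2^q$.

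The first step of $\mathsf{move}(i,q;j,q')$ adds $2^{q'}b$ to $r_j$. Now $r_j$ is readable, and it is at least $2^{q'}$ exactly when $b=1$. So the second step subtracts $2^qb$ from $r_i$. Afterwards $r_i\in[0,2^q)$ and $r_j\in[0,2^{q'+1})$. Both fractional parts are unchanged.

Run the following program. In each loop, $e$ goes from $0$ to $p-1$.

1. Apply $\mathsf{move}(1,p-1-e;\ 2,p+e)$ for each $e$.
2. Set $r_1\leftarrow0$.
3. Apply $\mathsf{move}(2,2p-1-e;\ 1,e)$ for each $e$.
4. For $i=2,\dots,k$, apply $\mathsf{move}(i,p-1-e;\ 1,(i-1)p+e)$ for each $e$.

By induction, the ranges required above hold at every move. After step 3, $r_1$ is the integer part of its initial value, and $r_2$ has its initial value. Step 4 appends the digits of the other registers. There are $(k+1)p$ moves, each of length $O(1)$. ∎

### B.9 Lemma 3 (Two registers evaluate the target)

*Proof.* We use $\hat N$ from A.2. We first bound its error, and then compute it.

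**Rounding.** Number the layers $\ell=0,\dots,L+1$. We have $nB\Gamma^{\ell-1}+B\le\Gamma^\ell$ for $\ell\geq 1$. By induction, the true values in layer $\ell$ and the fixed-point values $a_j/Q$ are at most $\Gamma^\ell$ in absolute value. The same estimate gives, for $j$ in layer $\ell\ge1$,
$$Q|V_j|+\sum_i|W_{ji}|a_i\le Q^2\Gamma^\ell<Q^3.\tag{3}$$

Let $E_\ell$ be the largest error in layer $\ell$. Then $E_0\le1/Q$. Accounting for the rounding of weights, biases and activations gives
$$E_\ell\le nBE_{\ell-1}+(n\Gamma^{\ell-1}+2)/Q .$$
Since $nB+n+2\le\Gamma$, induction gives $E_\ell\le\Gamma^\ell/Q$. In particular $E_{L+1}\le\varepsilon$.

**Layout.** List the non-input neurons layer by layer as $j=1,\dots,J$, with the output last. Here $J\le nL+1$. Neuron $j$ gets a *block* of $3c+1$ digits, starting at position $o_j=(J-j)(3c+1)$. Write $r$ for $r_1$, and initialize
$$r\leftarrow2^{J(3c+1)}r+\sum_j2^{o_j}(Q^3+QV_j).$$
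For each input or hidden neuron $i$, let $C_i=\sum_jW_{ji}2^{o_j}$, summed over the next layer.

We maintain the following invariant. Each unconsumed block $j$ holds
$$Q^3+QV_j+\sum_iW_{ji}a_i',$$
where $a'_i\in[0,a_i]$ is the part of $a_i$ processed so far. By (3), this value lies in $(0,2^{3c+1})$. So blocks never overflow into each other, and $r$ remains a nonnegative integer.

**Consuming the inputs.** Process the top $P$ digits from highest to lowest. Suppose the current digit $b$ is at position $q$ and is digit $e$ of $a_i$. Apply
$$r\leftarrow r-2^qb+2^eb\,C_i .$$
If the digit belongs to no $a_i$, omit the last term. All higher digits are already zero. So $b$ is determined by whether $r$ lies in $[0,2^q-1]$ or in $[2^q,2^{q+1}-1]$.

**Consuming a hidden neuron.** Process $j=1,\dots,J-1$ in order. When we reach $j$, all higher blocks are zero and block $j$ holds $Q^3+Z_j$. Its top digit $b_0$ is $1$ exactly when $Z_j\ge0$. In that case, its other digits are those of $Z_j$.

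Keep $b_0$ in place. For $e=3c-1,\dots,0$, let $b$ be the digit at position $o_j+e$, and apply
$$r\leftarrow r-2^{o_j+e}b+\mathbf 1[e\ge c]\;2^{e-c}\,b_0b\,C_j .$$
The pair $(b_0,b)$ is determined by which of the four disjoint intervals
$$2^{o_j+3c}b_0+2^{o_j+e}b+[0,\ 2^{o_j+e}-1]$$
contains $r$. The terms involving $C_j$ sum to $\lfloor\mathrm{relu}(Z_j)/Q\rfloor C_j=a_jC_j$, so the invariant is preserved. Finally, clear $b_0$, which is now the leading digit.

**Cost.** Each step adds a constant to $r$, chosen according to which of at most four disjoint closed intervals contains $r$. Interpolating between the intervals makes the step an update with $O(1)$ breakpoints. The intervals are at least $1$ apart, so all constants are at most $2^{O(P+nLc)}$. There are $O(P+nLc)$ steps.

At the end, $r=Q^3+Z_{\mathrm{out}}$, and one mix returns $\hat N(a)$. By (3), $|\hat N(a)|<Q$. ∎

### B.10 Lemma 4 (Programs can return their inputs)

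*Proof.* Let the program have magnitude at most $S$. Put $R=(3S)^{T+1}$ and $\beta=\eta/(2R^2)$. In each mix, raise every singular value of $A$ that is below $\beta$ to $\beta$.

On the ball of radius $2R$, this changes each instruction by at most $\eta/R$. By Lemma 5, the new output $\tilde f$ is within $\eta$ of $f$ on the cube.

Every mix is now invertible, and a shear is inverted by negating $a$. Run the new program, add $\pm r_1$ to $y$, and run the inverse instructions in reverse order. This restores $x$ exactly and has length $2T+1$.

The resulting magnitude is at most $S/\beta$, whose logarithm is $O(T\log S+\log(1/\eta))$. ∎

### B.11 Lemma 5 (Programs tolerate small errors)

*Let a program have length $T$ and magnitude at most $S$. Put $R=(3S)^{T+1}$, and let $0<\xi\le1/R$. Replace each instruction by a map that is within $\xi$ of it on the ball of radius $2R$. Then the output on the cube changes by at most $\xi R$.*

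*Proof.* Each instruction is $2S$-Lipschitz and sends $0$ to a point of norm at most $S^2$. Inputs have norm at most $S$. So after $t$ steps, the exact state has norm at most $S(3S)^t\le R$.

While the perturbed state stays in the ball of radius $2R$, its error satisfies $E_{t+1}\le2SE_t+\xi$, with $E_0=0$. This gives $E_t\le\xi(2S)^t\le\xi R\le1$. By induction, it does stay in the ball. ∎

### B.12 Lemma 6 (Other activations run instructions in place)

*Consider an instruction on $k\ge2$ registers with magnitude at most $R$, and let $\xi\in(0,1)$. In each of the following cases, a network of width $k$ and depth $O(\log(R/\xi))$ is within $\xi$ of the instruction on the ball of radius $2R$.*

*(a) The activation is a leaky ReLU.*

*(b) The activation $\sigma$ is curved and $k\ge3$. If the instruction is rectify, $\sigma$ is also rectifying.*

*Proof.* Mixes need no hidden layer.

▷ **Case (a).** Write $\psi(t)=\max\{t,\alpha t\}$. As in B.7, one layer can apply $\psi$ to one register and carry the others. We have
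$$\mathrm{relu}(t)=\frac{\psi(t)-\alpha t}{1-\alpha},\qquad\psi^{-1}(u)=-\frac{\psi(-u)}{\alpha}.$$
For a shear, first subtract $a\alpha(r_j-b)/(1-\alpha)$ from $r_i$. Then set $r_j\leftarrow\psi(r_j-b)$, add $ar_j/(1-\alpha)$ to $r_i$, and restore $r_j$. This is exact and uses two layers.

For rectify, apply $\psi$ a total of $p$ times. The error is at most $2R\alpha^p$.

▷ **Case (b).** Say that a map of $\mathbb R^k$ has *cost* $p$ if it is a locally uniform limit of $\sigma$-networks of width $k$ and depth at most $p$. Affine maps have cost $0$, and costs add under composition. A locally uniform limit of maps of cost $p$ also has cost $p$.

*Squares and products.* Since $\sigma$ is curved, it is $C^2$ near some $t_0$ with $\sigma'(t_0)\ne0$ and $\sigma''(t_0)\ne0$. Let $\kappa=\sigma''(t_0)/(2\sigma'(t_0))$. As $\zeta\to0$, locally uniformly in $z$,
$$\phi_\zeta(z):=\frac{\sigma(t_0+\zeta z)-\sigma(t_0)}{\zeta\,\sigma'(t_0)}=z+\kappa\zeta z^2+o(\zeta).$$
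So a neuron can carry a register with arbitrarily small error. Hence, for fixed $\zeta$, applying $\phi_\zeta$ to a single register has cost $1$. For the same reason, rectify has cost $1$ when $\sigma$ is rectifying.

The sequence
$$r_i\leftarrow r_i-\frac{a\,r_j}{\kappa\zeta},\qquad r_j\leftarrow\phi_\zeta(r_j),\qquad r_i\leftarrow r_i+\frac{a\,r_j}{\kappa\zeta}$$
converges to $r_i\leftarrow r_i+ar_j^2$, which therefore has cost $1$. For distinct $i,j,l$, we can then add $ar_jr_l$ to $r_i$ at cost $2$. This uses linear changes of coordinates and the identity $4r_jr_l=(r_j+r_l)^2-(r_j-r_l)^2$.

*Iterates.* Let $g(u)=1-u^2$. For $\beta\ne0$, the Hénon map $(u,v)\mapsto(g(u)+\beta v,\,u)$ [7] and its inverse each have cost $1$. Apply the map $2p$ times, add $\pm u$ to a third register, and apply the inverse $2p$ times. Now let $\beta\to0$. This shows that adding $\pm g^{2p}(u)$ to the third register, and changing nothing else, has cost $4p$.

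The map $g^2=g\circ g$ is increasing on $[0,1]$, and
$$g^2(u)-u=u(1-u)(u^2+u-1).$$
Its fixed points there are $0$, $1$ and $u_*=(\sqrt5-1)/2$. Its derivative is $0$ at the first two, and $4u_*^2>1$ at the third. So orbits leave $u_*$ geometrically and approach the ends at least geometrically. A point at distance at least $\omega$ from $u_*$ comes within $\omega$ of the end on its own side after $p=O(\log(1/\omega))$ iterations.

For this $p$, put $H(t)=g^{2p}(u_*+t/(9R))$. Treating $|t|<9R\omega$ and $|t|\ge9R\omega$ separately gives
$$|tH(t)-\mathrm{relu}(t)|\le9R\omega\qquad\text{for }|t|\le3R .$$

*Shears.* Let $t=r_j-b$, and choose $l\notin\{i,j\}$. The sequence
$$r_i\leftarrow r_i-a\,t\,r_l,\qquad r_l\leftarrow r_l+H(t),\qquad r_i\leftarrow r_i+a\,t\,r_l,\qquad r_l\leftarrow r_l-H(t)$$
has cost $8p+4$. It adds $a\,tH(t)$ to $r_i$ and changes nothing else. With $\omega=\xi/(18R^2)$, it is within $\xi/2$ of the shear on the ball. By the definition of cost, some network of depth at most $8p+4$ is within $\xi/2$ of it there. ∎

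### B.13 Lemma 7 (Width $d$ networks are flat along a direction on each piece)

*Let $d\ge2$. For a ReLU network of width at most $d$ and depth $D$, the space $\mathbb R^d$ splits into at most $dD+1$ convex sets with the following property. Each set has a unit vector $v$ such that the network agrees on any two of its points that differ by a multiple of $v$.*

*Proof.* List the hidden neurons layer by layer. Let $C_t$ be the set of inputs for which neuron $t$ is the first with a negative preactivation. Let $C_\infty$ be the set for which there is no such neuron.

Up to and including the layer of the first negative neuron, every preactivation equals the affine function obtained by deleting all ReLUs. So each of these sets is defined by linear inequalities, and is convex.

On $C_t$, neuron $t$ outputs zero. The network's output is then determined by the other preactivations in that layer. These are at most $d-1$ affine functions of $x$, and we choose $v$ in the common kernel of their linear parts. On $C_\infty$, the network is affine, and we choose $v$ orthogonal to its gradient. ∎

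### B.14 Lemma 8 (Quadratic phases spread evenly)

*Let $E\subseteq\mathbb R$ be measurable and $1$-periodic, with density $\alpha=|E\cap[0,1]|$. For every $\kappa>0$ and every bounded interval $I$,*
$$|\{t\in I:\kappa t^2\in E\}|\le\alpha|I|+3/\sqrt\kappa .$$

*Proof.* By rescaling, take $\kappa=1$. The part of $I$ inside $[-1,1]$ contributes at most $2$.

Now consider a part $[a,b]\subseteq[1,\infty)$. Substitute $u=t^2$ and apply the second mean value theorem to the decreasing weight $1/(2\sqrt u)$. For some $w\in[a^2,b^2]$,
$$\int_a^b\big(\mathbf 1_E(t^2)-\alpha\big)\,dt=\frac1{2a}\int_{a^2}^{w}\big(\mathbf 1_E(u)-\alpha\big)\,du\le\frac12 .$$
The inequality holds because full periods integrate to zero. The part of $I$ below $-1$ is symmetric. ∎

### B.15 Lemma 9 (Width two networks bend at few heights)

*A ReLU network $\mathbb R\to\mathbb R$ of width at most $2$ and depth $D$ takes at most $2D^2$ distinct values at its breakpoints.*

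*Proof.* Pad every hidden layer to two neurons, and let $z_\ell(x)\in\mathbb R^2$ be the preactivation of layer $\ell$. The image of $z_1$ lies in one line. The coordinatewise ReLU either fixes a point or sends it to one of the two axes. Affine maps send lines into lines. By induction, the image of $z_\ell$ lies in a union of at most $2\ell-1$ lines.

Let $x$ be a breakpoint, and let $\ell$ be the first layer whose output is not affine near $x$. Then $z_\ell$ is affine near $x$, and one of its coordinates vanishes at $x$ with nonzero slope. So $z_\ell$ traces a nondegenerate segment that crosses an axis at $z_\ell(x)$. The line through this segment must be one of the lines covering the image of $z_\ell$.

Each of those lines crosses each axis at most once. So there are at most $2(2\ell-1)$ possibilities for $z_\ell(x)$, and each determines the output. Summing over $\ell=1,\dots,D$ gives $2D^2$. ∎
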